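# A parallel-in-time Heavy Ball method, and the cost of acceleration under a Łojasiewicz property along one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ gradient steps of size at most $1/L$ on convex functions with $L$-Lipschitz gradient. The function may change at each step, and proximal steps are allowed. Let $\varepsilon\le1/T$ and $\ell=\log(1/\varepsilon)$. We show that all the iterates can be computed to relative root mean square accuracy $\varepsilon$ in $\mathcal O(\sqrt{T\ell\log T}+\ell\log T)$ rounds of simultaneous gradient evaluations, with $\mathcal O(T\ell\log^2T)$ evaluations in expectation. Only gradient evaluations are counted. The method is a Heavy Ball scheme acting on whole trajectories, with a multiscale memory and sampled gradients.

We use it to determine how much acceleration is possible when a Łojasiewicz property with ratio $\kappa=\mu/L$ holds only along the Forward-Backward trajectory. For small $\kappa$, high accuracy and unrestricted dimension, the optimal number of rounds with $P$ gradients per round is $\min\{\ell/\kappa,\ \ell/\sqrt\kappa+\ell^2/(\kappa P)\}$, up to powers of $\log(\ell/\kappa)$. For fixed $P$ and $\varepsilon\to0$, no method, even randomized, beats Forward-Backward in the worst case by more than an absolute constant. Large batches restore the accelerated rate.

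**Key-words.** Heavy Ball method, Łojasiewicz property, Lyapunov function, parallel-in-time methods, variance reduction, oracle complexity.

## 1 Introduction

We are interested in the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x), \tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient, $h$ is proper, convex and lower semicontinuous, and the set $X^*$ of minimizers is not empty. The Forward-Backward algorithm (FB) is

$$X_{k+1}=\mathcal T(X_k),\qquad \mathcal T(x)=\operatorname{prox}_{h/L}\big(x-\tfrac1L\nabla f(x)\big). \tag{2}$$

Suppose that $F$ grows quadratically with constant $\mu$, and let $\kappa=\mu/L$. Then the error of FB has a *slow* exponential decay $e^{-c\kappa k}$. Aujol, Dossal and Rondepierre [4] proved that a Heavy Ball scheme has a *fast* decay $e^{-c\sqrt\kappa\,k}$ if the minimizer is unique. Uniqueness was removed in [3], and restarted methods are also fast [14].

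Section 5 of [4] points out a limit of this theory. The constant that matters in practice is the one seen along the trajectory, and it may be far larger than the global one. For FB on sparse problems this is explained by [11], but it is unclear whether inertial iterates benefit in the same way. This leads to the following question.

> If FB decays like $e^{-\kappa k}$ on a given problem from a given point, can some first-order method achieve $e^{-c\sqrt\kappa\,k}$ there?

For quadratic functions the answer is yes. The monomial $x^T$ is $\varepsilon$-close on $[-1,1]$ to a polynomial of degree $\mathcal O(\sqrt{T\log(1/\varepsilon)})$ [16, 18], so the trajectory itself can be fast-forwarded. We prove a nonlinear counterpart of this fact, in which the degree is replaced by the number of rounds of simultaneous gradient evaluations.

Our contributions are the following. We write $\ell=\log(1/\varepsilon)$.

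1. For $\varepsilon\le1/T$, any $T$ proximal gradient steps of size at most $1/L$, on possibly different smooth convex functions, can be reproduced to accuracy $\varepsilon$ in $\mathcal O(\sqrt{T\ell\log T}+\ell\log T)$ rounds. The expected number of gradients exceeds the sequential one only by a factor $\mathcal O(\ell\log^2T)$. See Theorems 1 and 2.
2. If FB decays like $e^{-\kappa k}$, then for small $\kappa$ and high accuracy, $\mathcal O(\ell/\sqrt\kappa)$ rounds with large batches reach accuracy $\varepsilon$. No growth is assumed away from the trajectory. See Theorem 3.
3. In the same regime and in high dimension, we prove lower bounds for all randomized methods and all batch sizes. They match the upper bounds up to logarithms, and up to constants for small and for large batches. See Theorem 4 and its corollaries.

The first point should be compared with parallel-in-time integration, such as waveform relaxation and parareal [9, 12]. Polynomial acceleration of waveform relaxation was studied for linear systems in [13]. Picard iteration, used for parallel sampling in [2], handles about $1/(sL)$ steps of size $s$ at a time, which guarantees no gain when $s=1/L$. We know of no earlier method with a sublinear number of rounds at this step size and accuracy, under convexity and a Lipschitz gradient alone.

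The last two points contrast with the classical convex classes, on which parallel queries do not help in high dimension [6, 8, 15, 19]. Acceleration is also known to be impossible for nonconvex functions with a global Polyak-Łojasiewicz property [20]. Our hard functions are convex.

Section 2 fixes the assumptions and the cost model. Section 3 presents the continuous dynamics behind the method. Section 4 gives the scheme and its rates, and Section 5 discusses their optimality. The longer proofs are gathered in Section 6.

## 2 Preliminaries: geometry along a trajectory

We write $F^*=\min F$ and $\Delta=F(X_0)-F^*$, assumed finite. The letters $c$, $C$ and the symbols $\mathcal O$, $\Theta$ refer to absolute constants. We use two classical inequalities, valid for all $x,y$ (for the second, see [4, Lemma 8]):

$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2, \tag{3}$$

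$$F(\mathcal Tx)+\tfrac L2\|\mathcal Tx-y\|^2\le F(y)+\tfrac L2\|x-y\|^2. \tag{4}$$

**Definition 1.** Let $\kappa\in(0,1]$ and let $(X_k)$ be given by (2). The pair $(F,X_0)$ satisfies

- $\mathcal D_\kappa$ if $F(X_k)-F^*\le e^{-\kappa k}\Delta$ for all $k$;
- $\mathcal G_\kappa$ if $F(X_k)-F^*\ge\frac{\kappa L}2\,d(X_k,X^*)^2$ for all $k$;
- $\mathcal{PL}_\kappa$ if $h=0$ and $\|\nabla F(X_k)\|^2\ge2\kappa L\,(F(X_k)-F^*)$ for all $k$.

**Lemma 1.** *$\mathcal{PL}_\kappa$ implies $\mathcal D_\kappa$ and $\mathcal G_{\kappa/4}$, and $\mathcal G_\kappa$ implies $\mathcal D_{\kappa/4}$. Under $\mathcal D_\kappa$,*

$$d(X_0,X^*)\le\sum_{k\ge0}\|X_{k+1}-X_k\|\le\frac6\kappa\sqrt{\Delta/L}. \tag{5}$$

*Proof.* Let $\Delta_k=F(X_k)-F^*$. Taking $x=y=X_k$ in (4) gives $\Delta_k-\Delta_{k+1}\ge\frac L2\|X_{k+1}-X_k\|^2$. Under $\mathcal D_\kappa$, summing a geometric series gives (5), since the limit of $X_k$ is a minimizer.

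Under $\mathcal{PL}_\kappa$, the same inequality gives $\Delta_{k+1}\le(1-\kappa)\Delta_k$ and $\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\sqrt{\kappa L/8}\,\|X_{k+1}-X_k\|$. Summing the latter gives $\mathcal G_{\kappa/4}$.

Under $\mathcal G_\kappa$, use (4) with $x=X_k$ and $y=X_k+\frac\kappa2(x^*-X_k)$, where $x^*$ is the projection of $X_k$ on $X^*$. This gives $\Delta_{k+1}\le(1-\kappa/4)\Delta_k$. □

Our upper bounds assume only $\mathcal D_\kappa$, while our lower bounds hold under $\mathcal{PL}_\kappa$.

**Definition 2.** In one *round*, a method with batch size $P$ chooses at most $P$ points and receives $f$ and $\nabla f$ at each of them. Its choices and its output are measurable functions of the previous answers and of a random seed. It knows $d,L,h,X_0,\kappa$ and $\varepsilon$.

We denote by $\mathcal N(\kappa,\varepsilon,P)$ the least $N$ with the following property. In every dimension, some method with $N$ rounds returns, for every pair satisfying $\mathcal D_\kappa$ and with probability at least $2/3$, a point $x$ such that $F(x)-F^*\le\varepsilon\Delta$.

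Vector operations and proximal steps on $h$ are not counted. We study $\mathcal N$ in the regime

$$\kappa\le\tfrac1{64},\qquad\ell=\log\tfrac1\varepsilon\ge1,\qquad\varepsilon\le\tau^{-30},\quad\text{where }\tau=\ell/\kappa. \tag{6}$$

For $\kappa\le1/64$, this holds whenever $\varepsilon\le\kappa^{90}$. Note that FB itself needs at most $\lceil\tau\rceil$ rounds.

## 3 A Heavy Ball dynamical system on trajectories

Let $F$ be convex and $C^1$, and let $X$ solve $X'(t)=-\nabla F(X(t))$ on $[0,T]$. We attach a heavy ball to each instant $t$, and let all the balls move in a second time variable $s$:

$$\partial_s^2x+\alpha\,\partial_sx+\nabla F(x)=-\partial_tz,\qquad z=x+\tfrac1\alpha\partial_sx,\qquad z(s,0)=X(0). \tag{7}$$

Without its right-hand side, (7) is the Heavy Ball equation. With it, the whole curve $X$ is an equilibrium. We use the Lyapunov energy

$$\mathcal E(s)=\int_0^Te^{-\alpha^2t}\Big(D+\frac{\alpha^2}2\|z-X\|^2\Big)dt,\qquad D=F(x)-F(X)-\langle\nabla F(X),x-X\rangle.$$

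**Proposition 1.** *For every $\alpha>0$, every $C^2$ solution of (7) satisfies $\mathcal E(s)\le e^{-\alpha s}\mathcal E(0)$.*

*Proof.* Let $\delta=\nabla F(x)-\nabla F(X)$. Convexity gives $\partial_sD=\alpha\langle\delta,z-x\rangle\le\alpha\langle\delta,z-X\rangle-\alpha D$. Equation (7) reads $\alpha\partial_s(z-X)+\partial_t(z-X)+\delta=0$. Hence

$$\partial_s\Big(D+\frac{\alpha^2}2\|z-X\|^2\Big)\le-\alpha D-\frac\alpha2\,\partial_t\|z-X\|^2.$$

Multiplying by $e^{-\alpha^2t}$ and integrating by parts gives $\mathcal E'\le-\alpha\mathcal E$. □

No growth condition is used, because the weight $e^{-\alpha^2t}$ plays its role. With $\alpha=1/\sqrt T$, the flow on $[0,T]$ is recovered at the rate $e^{-s/\sqrt T}$.

## 4 Optimization scheme

We treat the general recursion

$$X_{k+1}=\Pi_k\big(X_k-\nabla f_k(X_k)\big),\qquad0\le k<T. \tag{8}$$

Each $f_k$ is convex with $\beta$-Lipschitz gradient, where $0<\beta\le1$, and each $\Pi_k$ is a known nonexpansive map. A query now specifies an index $k$ and a point. We set $R=\max_{k\le T}\|X_k-X_0\|$.

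FB is the case $f_k=f/L$, $\Pi_k=\operatorname{prox}_{h/L}$, $\beta=1$. The recursion also covers stochastic gradient descent on smooth convex losses and the unadjusted Langevin algorithm for smooth convex potentials, with steps at most $1/L$, once their randomness has been drawn.

### 4.1 The scheme

Fix $S=2^J$ with an integer $J\ge3$, and let $\rho=3\beta/S$. The lower index $k$ refers to the step of (8), and the upper index $n$ to the round. Set $x_k^n=y_k^n=z_k^n=X_0$ for $n\le0$, and $z_0^n=X_0$ for all $n$. Round $n\ge1$ is

$$\left\{\begin{aligned}
y_k^n&=\tfrac1S\,z_k^{n-1}+\textstyle\sum_j\omega_j\,x_k^{n-2^j},\\
z_{k+1}^n&=\tfrac1{1+\rho}\big(\Pi_k(z_k^n-\hat G_k^n)+\rho\,z_{k+1}^{n-1}\big),\\
x_k^n&=\tfrac1S\,z_k^n+\textstyle\sum_j\omega_j\,x_k^{n-2^j},
\end{aligned}\right.\qquad0\le k<T. \tag{9}$$

Here $\hat G_k^n$ is an estimate of $G_k^n=\nabla f_k(y_k^n)$. All the points $y_k^n$ are known when round $n$ starts, so the gradients can be requested together. We consider two versions.

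**The full scheme** has the single weight $\omega_0=1-1/S$ and uses $\hat G_k^n=G_k^n$. It is a discrete analogue of (7). For this scheme we set $A=S$.

**The sampled scheme** has the weights $\omega_j=2^{-j-1}$, $0\le j<J$, and we set $A=SJ$. For each $k$, draw a shift $\sigma_k$ uniformly in $\{0,\dots,S-1\}$. An initial round computes $\hat G_k^n=\nabla f_k(X_0)$ for $n\le0$. For $n\ge1$:

- If $S$ divides $n+\sigma_k$, set $\hat G_k^n=G_k^n$.
- Otherwise, let $2^j$ be the largest power of two dividing $n+\sigma_k$. Draw a Bernoulli variable $b_k^n$ with parameter $p_j=\min\{1,2^{j+2}/S\}$, and set

$$\hat G_k^n=\hat G_k^{n-2^j}+\frac{b_k^n}{p_j}\big(G_k^n-G_k^{n-2^j}\big). \tag{10}$$

The shifts are independent, and so are the Bernoulli variables given the shifts. No gradient is evaluated when $b_k^n=0$.

The coupling of $x,y,z$ is that of [5], and the full scheme is close in spirit to accelerated methods for the sum of a gradient and a monotone operator [7]. Absorbing variance by averaging with an old point is the idea of Katyusha [1], and (10) is a multilevel estimator in the sense of [10, 17].

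Two further features keep the total cost nearly linear. First, the memory has one term for each dyadic lag, and that term dissipates the variance of the corresponding level of (10). Second, the draws made at step $k$ never affect the points $y_k^n,z_k^n$ of the same step. One draw can therefore be reused over many rounds without bias.

### 4.2 Convergence of the scheme

**Theorem 1.** *For both schemes, all $k\le T$ and all $N\ge1$,*

$$\mathbb E\|z_k^N-X_k\|^2\le2kAR^2\exp\Big(-\frac{N-8\beta k/S}{A}\Big). \tag{11}$$

*Up to round $N$, the sampled scheme evaluates at most $T(1+5JN/S)$ gradients in expectation.*

The region of accurate iterates thus advances by $S/(8\beta)$ steps per round. Tuning $S$ gives our main result.

**Theorem 2.** *Consider the recursion (8). Let $T\ge2$, $0<\varepsilon\le1/T$ and $\ell=\log(1/\varepsilon)$. With parameters depending only on $T,\beta,\varepsilon$, both schemes return $z_1,\dots,z_T$ such that $\mathbb E\max_k\|z_k-X_k\|^2\le\varepsilon^2R^2$, at the following cost.*

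1. *The sampled scheme uses $\mathcal O(\sqrt{\beta T\ell\log T}+\ell\log T)$ rounds, and $\mathcal O(T\ell\log^2T)$ gradients in expectation.*
2. *The full scheme is deterministic and uses $\mathcal O(\sqrt{\beta T\ell}+\ell)$ rounds of $T$ gradients.*

**Remark 1.** These bounds concern gradient evaluations. The sampled scheme also stores $\mathcal O(TS)$ vectors and performs $\mathcal O(TJ)$ vector operations per round. In both schemes, the maps $\Pi_k$ are applied one after another within a round. When they are translations, as for gradient descent, the second line of (9) is an affine recurrence with scalar coefficients, which a parallel prefix computation solves in depth $\mathcal O(\log T)$.

### 4.3 Fast decay under growth along the trajectory

**Theorem 3.** *In the regime (6), for every $P\ge1$,*

$$\mathcal N(\kappa,\varepsilon,P)\le C\min\Big\{\tau,\ \ell\sqrt{\frac{\log\tau}\kappa}+\frac{\tau\ell\log^2\tau}P\Big\}.$$

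*If $P\ge3\tau$, then $C\ell/\sqrt\kappa$ rounds of a deterministic method suffice.*

*Proof.* The bound $C\tau$ is achieved by FB. For the other bounds, apply Theorem 2 to FB with $T=\lceil2\tau\rceil$ and return $\mathcal T(z_T)$. By (4), (5) and (6),

$$\mathbb E\,F(\mathcal Tz_T)-F^*\le F(X_T)-F^*+\tfrac L2\,\mathbb E\|z_T-X_T\|^2\le\varepsilon^2\Delta\Big(1+\frac{18}{\kappa^2}\Big)\le\frac{\varepsilon\Delta}{10}. \tag{12}$$

With the full scheme, this proves the last claim.

With the sampled scheme, split each round that needs $g$ gradients into $\lceil g/P\rceil$ rounds. Stop if the total number of gradients exceeds ten times its expectation. By Markov's inequality, the method succeeds with probability at least $4/5$. Finally, the term $\ell\log T$ is at most $\sqrt{T\ell\log T}$ unless the latter exceeds $T$, in which case FB already achieves the claimed bound. □

## 5 Optimality of the rates

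**Theorem 4.** *In the regime (6), for every $P\ge1$,*

$$\mathcal N(\kappa,\varepsilon,P)\ge\frac{\ell}{16\sqrt\kappa}\qquad\text{and}\qquad\mathcal N(\kappa,\varepsilon,P)\ge c\,\min\Big\{\tau,\ \frac{\tau\ell}{P\log\tau}\Big\}.$$

*Both bounds remain true if the method only has to succeed on pairs satisfying $\mathcal{PL}_\kappa$, and knows $F^*$.*

The first bound is of the classical type [15, 19], and the second is the new one. The hard functions depend on $\kappa,\varepsilon,P$, and their dimension is large. Combining Theorems 3 and 4 answers the question of the introduction.

**Corollary 1.** *In the regime (6), let $\Psi=\min\{\ell/\kappa,\ \ell/\sqrt\kappa+\ell^2/(\kappa P)\}$. Then*

$$c\,\Psi/\log\tau\le\mathcal N(\kappa,\varepsilon,P)\le C\,\Psi\log^2\tau.$$

| Batch size | Optimal number of rounds | Achieved by |
|---|---|---|
| $P\le\ell/\log\tau$ | $\Theta(\ell/\kappa)$ | Forward-Backward |
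| $\ell\le P\le\ell/\sqrt\kappa$ | $\ell^2/(\kappa P)$, up to powers of $\log\tau$ | sampled scheme |
| $P\ge\ell/\sqrt\kappa$ | $\ell/\sqrt\kappa$, up to powers of $\log\tau$ | sampled scheme |
| $P\ge3\ell/\kappa$ | $\Theta(\ell/\sqrt\kappa)$ | full scheme |

Table 1: Complexity under growth along the trajectory, in the regime (6).

Any fixed $P$ falls in the first line as $\varepsilon\to0$. Hence no choice of friction, restart rule or randomization gives a method with fixed batch size a uniform fast decay under $\mathcal{PL}_\kappa$.

**Corollary 2.** *Let $T\ge2$ and $30\log T\le\ell\le T/128$. Consider a method with batch size $P$ which, in every dimension and for every problem (1) with $h=0$, returns with probability at least $2/3$ a point $z$ with $\|z-X_T\|\le\varepsilon\,d(X_0,X^*)$. Its number of rounds is at least*

$$c\Big(\sqrt{T\ell}+\min\Big\{T,\frac{T\ell}{P\log T}\Big\}\Big).$$

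*Proof.* Take $\kappa=2\ell/T$, so that (6) holds with $\tau=T/2$. By the computation in (12), one more round turns an accurate $z$ into a point with error at most $\varepsilon\Delta$ under $\mathcal D_\kappa$. Now apply Theorem 4. □

For FB we have $R\le2d(X_0,X^*)$. So for $\beta=1$ and in this range of accuracies, the full scheme has the optimal number of rounds. The sampled scheme is optimal within $\sqrt{\log T}$ in rounds. Among methods with $o(T)$ rounds, it is also optimal within $\log^3T$ in the product of rounds and batch size. We do not know whether these logarithms can be removed.

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $w=e^{1/A}$. For both schemes, $\sum_j\omega_j=1-1/S$ and

$$w^{2^j}\le2,\qquad\sum_j\omega_jw^{2^j}\le1,\qquad\sum_j\omega_j\sum_{n=1}^{2^j}w^n\le\frac AS. \tag{13}$$

For the full scheme, this follows from $(1-1/S)e^{1/S}\le1$. For the sampled scheme, it follows from $2^j/A\le1/2$, $w^{2^j}\le1+2^{j+1}/A$ and $\sum_j\omega_j2^{j+1}=J$.

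Set $e_k^n=z_k^n-X_k$ and $d_k^n=z_k^n-z_k^{n-1}$. Then $x_k^n-y_k^n=d_k^n/S$ for all $n\in\mathbb Z$. Our Lyapunov sequence is

$$U_k=\sum_{n=1}^Nw^n\,\mathbb E\big(\|e_k^n\|^2+\rho\|d_k^n\|^2\big),\qquad U_0=0.$$

In Steps 1 to 3 we fix $k$ and drop it from the notation.

**Step 1: one round.** Let $D(x)=f(x)-f(X)-\langle\nabla f(X),x-X\rangle\ge0$ and $\delta^n=\nabla D(y^n)=G^n-\nabla f(X)$. Let $\Lambda(x)=D(y^n)+\langle\delta^n,x-y^n\rangle$. Since $\beta\le1$, (3) gives

$$\begin{aligned}
D(x^n)&\le\Lambda(x^n)+\tfrac\beta{2S^2}\|d^n\|^2,\\
\Lambda(x^m)&\le D(x^m)-\tfrac12\|G^n-\nabla f(x^m)\|^2,\\
\Lambda(z^n)&=\Lambda(X)+\langle\delta^n,e^n\rangle\le\langle\delta^n,e^n\rangle-\tfrac12\|\delta^n\|^2.
\end{aligned}$$

The function $\Lambda$ is affine, so $\Lambda(x^n)=\frac1S\Lambda(z^n)+\sum_j\omega_j\Lambda(x^{n-2^j})$. Combining these relations and multiplying by $2S$, we get

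$$\|e^n-\delta^n\|^2+V^n\le\|e^n\|^2+\frac\beta S\|d^n\|^2+2S\Big(\sum_j\omega_jD(x^{n-2^j})-D(x^n)\Big), \tag{14}$$

where $V^n=S\sum_j\omega_j\|G^n-\nabla f(x^{n-2^j})\|^2$.

**Step 2: summation over the rounds.** We have $x^m=X_0$ for $m\le0$, and $D(X_0)\le R^2/2$. Hence (13) gives

$$\sum_{n=1}^Nw^n\sum_j\omega_jD(x^{n-2^j})\le\sum_{m=1}^Nw^mD(x^m)+\frac{AR^2}{2S}.$$

Therefore (14) implies

$$\sum_{n=1}^Nw^n\big(\|e^n-\delta^n\|^2+V^n\big)\le\sum_{n=1}^Nw^n\Big(\|e^n\|^2+\frac\beta S\|d^n\|^2\Big)+AR^2. \tag{15}$$

**Step 3: the variance.** Let $\mathbb E_k$ be the expectation conditional on all the draws, in all rounds, attached to the steps $0,\dots,k-1$. By induction on $k$ in (9), these draws determine the whole sequence $(x_k^n,y_k^n,z_k^n)_n$. We claim that $\mathbb E_k\hat G^n=G^n$ and

$$\sum_{n=1}^Nw^n\,\mathbb E_k\|\hat G^n-G^n\|^2\le\sum_{n=1}^Nw^n\Big(V^n+\frac{2\beta}S\|d^n\|^2\Big). \tag{16}$$

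This is trivial for the full scheme. For the sampled scheme, condition also on the shift $\sigma$. For $m\ge1$ with $S\nmid m+\sigma$, let $2^{j(m)}$ be the largest power of two dividing $m+\sigma$, and let

$$\xi^m=\Big(\frac{b^m}{p_{j(m)}}-1\Big)\big(G^m-G^{m-2^{j(m)}}\big).$$

These vectors are independent and centered. The scalar factor has variance $1/p_{j(m)}-1\le S\,2^{-j(m)-2}$.

Unrolling (10) shows that $\hat G^n-G^n$ is a sum of distinct $\xi^m$, so it is centered. For each of these terms, $m+\sigma$ is obtained from $n+\sigma$ by erasing its lowest binary digits. So $\xi^m$ occurs only if $m\le n<m+2^{j(m)}$. The total weight $\sum w^n$ of these $n$ is at most $2^{j(m)+1}w^m$.

Since $\sigma$ is uniform, $j(m)=j$ with probability $2^{-j-1}=\omega_j$. The left-hand side of (16) is therefore at most

$$\frac S2\sum_{m=1}^Nw^m\sum_j\omega_j\|G^m-G^{m-2^j}\|^2.$$

Moreover,

$$\tfrac12\|G^m-G^{m-2^j}\|^2\le\|G^m-\nabla f(x^{m-2^j})\|^2+\frac{\beta^2}{S^2}\|d^{m-2^j}\|^2.$$

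Since $w^{2^j}\le2$, $\beta\le1$ and $d^m=0$ for $m\le0$, this proves (16).

**Step 4: from $k$ to $k+1$.** Let $v^n=\Pi_k(z_k^n-\hat G_k^n)-X_{k+1}$. The map $\Pi_k$ is nonexpansive and $\hat G_k^n$ is unbiased, so

$$\mathbb E_k\|v^n\|^2\le\|e_k^n-\delta_k^n\|^2+\mathbb E_k\|\hat G_k^n-G_k^n\|^2.$$

Adding (15) and (16), and recalling that $\rho=3\beta/S$, we obtain

$$\sum_{n=1}^Nw^n\,\mathbb E\|v^n\|^2\le U_k+AR^2. \tag{17}$$

On the other hand, (9) gives $v^n=(1+\rho)e_{k+1}^n-\rho\,e_{k+1}^{n-1}$. Hence

$$\|v^n\|^2=(1+\rho)\|e_{k+1}^n\|^2-\rho\|e_{k+1}^{n-1}\|^2+\rho(1+\rho)\|d_{k+1}^n\|^2.$$

We insert this in (17) and use $\|e_{k+1}^0\|\le R$ and $\rho w\le A$. This yields

$$\big(1-\rho(w-1)\big)\,U_{k+1}\le U_k+2AR^2.$$

Now $\rho(w-1)\le6\beta/(SA)\le1/4$, so $(1-\rho(w-1))^{-1}\le e^{8\beta/(SA)}$. By induction,

$$U_k\le2kAR^2\,e^{8\beta k/(SA)}.$$

Since $w^N\,\mathbb E\|e_k^N\|^2\le U_k$, this proves (11).

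**Step 5: the number of gradients.** The initial round costs $T$ gradients. After it, each pair $(k,n)$ costs on average at most $1/S+2\sum_j\omega_jp_j\le(1+4J)/S\le5J/S$ gradients. □

### 6.2 Proof of Theorem 2

Let $\theta=\log T$ for the sampled scheme and $\theta=1$ for the full scheme. Let $S$ be the least power of two with $S\ge\max\{8,\sqrt{\beta T/(\ell\theta)}\}$. Then $S\le8T$, so $J=\mathcal O(\log T)$ and $A=\mathcal O(S\theta)$. Take

$$N=\big\lceil8\beta T/S+A\log(2T^2A/\varepsilon^2)\big\rceil.$$

Summing (11) over $k$ gives the required accuracy. The logarithm in $N$ is $\mathcal O(\ell)$, because $\varepsilon\le1/T$. Also $\beta T/S\le S\ell\theta$. Therefore

$$N=\mathcal O(S\ell\theta)=\mathcal O\big(\sqrt{\beta T\ell\theta}+\ell\theta\big).$$

For the sampled scheme, the expected number of gradients is at most $T(1+5JN/S)=\mathcal O(T\ell\log^2T)$. □

### 6.3 Proof of Theorem 4

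We take $L=1$ and $h=0$. As in [8, 15, 19], we smooth a maximum of simple functions and hide its directions by a random rotation.

#### 6.3.1 Hidden directions

Let $I$ be a set of $M$ indices, and let $Q=(q_i)_{i\in I}$ be an orthonormal family in $\mathbb R^{d'}$. For $x=(u,v)\in\mathbb R\times\mathbb R^{d'}$, write $v_i=\langle q_i,v\rangle$.

Let $\Phi$ be a maximum of finitely many *pieces*. One of them, the *base*, is a finite convex function independent of $Q$. The others are affine in $u$ and in the $v_i$. A piece *involves* $i$ if $v_i$ appears in it, and it is *active* at a point if it attains the maximum there.

Our function $F$ is the Moreau envelope of $\Phi$. It is convex with 1-Lipschitz gradient, and $\min F=\min\Phi$. With $\hat x=\operatorname{prox}_\Phi(x)$,

$$F(x)=\Phi(\hat x)+\tfrac12\|\nabla F(x)\|^2,\qquad\nabla F(x)=x-\hat x\in\partial\Phi(\hat x). \tag{18}$$

In particular, (2) becomes $X_{k+1}=\operatorname{prox}_\Phi(X_k)$.

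Fix $\gamma,\bar R>0$, independent of $d'$. For $K\subset I$, call a point *$K$-blind* if either $\|v\|>\bar R$, or $|v_i|\le\gamma$ for all $i\notin K$.

**Lemma 2.** *Assume that for every $Q$, every $K$ and every batch of at most $P$ points $x$ that are $K$-blind, the pieces active at the points $\hat x$ involve altogether at most $m$ indices outside $K$. Let $Nm<M$. If $d'$ is large enough, then for every method with $N$ rounds there is a $Q$ such that, with probability at least $9/10$, the output is $K$-blind for some $K\ne I$.*

*Proof.* Draw $Q$ uniformly. By Fubini's theorem, it suffices to prove the probability bound over $Q$ for a deterministic method.

Let $\Phi_K$ be the maximum of the pieces that involve only indices of $K$, and let $F_K$ be its envelope. Suppose that the pieces of $\Phi$ active at $\hat x$ involve only indices of $K$. Then $\Phi=\Phi_K$ near $\hat x$, so $F$ and $F_K$ have the same value and gradient at $x$.

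For each chain $\emptyset=K_0\subset\dots\subset K_N$, consider the fictitious run in which round $n$ is answered with $F_{K_n}$. Count the output as round $N+1$. The points of round $n$ depend only on $(q_i)_{i\in K_{n-1}}$. Given these vectors, each other $q_i$ is uniform on the unit sphere of a subspace of dimension at least $d'-M$. By Markov's inequality, a given point of round $n$ fails to be $K_{n-1}$-blind with probability at most $M\bar R^2/(\gamma^2(d'-M))$.

The number of chains and of points does not depend on $d'$. So for large $d'$, with probability at least $9/10$, no such failure occurs in any fictitious run. On this event, the assumption shows by induction on $n$ that the true run coincides with a fictitious run for which $|K_n|\le nm$. □

In both constructions below, the base depends on $v$ through a term $(\|v\|-r)_+$ with $r>0$. Then (18) gives

$$(1+\nu)\,\hat v_i=v_i-g_i, \tag{19}$$

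where $\nu\ge0$. Here $g_i$ is a combination of the coefficients of $v_i$ in the active affine pieces, with nonnegative weights of sum at most one.

#### 6.3.2 The first bound

Let $\zeta=\sqrt\kappa\le1/8$, $I=\{1,\dots,M\}$, $c_i=(1-4\zeta)^{i/2}$ and $r=\sqrt M+2$. Define

$$\Phi(u,v)=\max\Big\{(\|v\|-r)_+,\ \max_i\,\zeta c_i(c_i-v_i)\Big\},\qquad X_0=0.$$

Then $F^*=0$ and $\Delta\le\zeta$.

**The trajectory.** Suppose that $v=\sum_iv_iq_i$ with $0\le v_i\le c_i$. Since $\Phi$ is 1-Lipschitz, $\|\hat v\|<r$. Thus $\hat v=v+\zeta\sum_i\pi_ic_iq_i$, with weights $\pi_i\ge0$ carried by the active pieces. An active piece is nonnegative, so again $0\le\hat v_i\le c_i$. By induction, all the iterates have this form.

If $\Phi(\hat x)>0$, then $\sum\pi_i=1$. Let $n$ be the largest index with $\pi_n>0$. The Cauchy-Schwarz inequality gives

$$\|\nabla F(x)\|^2\ge\frac{\zeta^2}{\sum_{i\le n}c_i^{-2}}\ge4\zeta^3c_n^2\ge4\zeta^2\,\Phi(\hat x).$$

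The resulting inequality is trivial if $\Phi(\hat x)=0$. With (18), it gives $\mathcal{PL}_\kappa$.

**The information.** Take $\gamma=\zeta c_M$ and $\bar R=2r+3$. If $\|v\|>\bar R$, only the base is active at $\hat x$, and $F(x)\ge1$.

At any other $K$-blind point, (19) gives $-\zeta c_i\le\hat v_i\le2\zeta c_i$ for $i\notin K$. So the value of piece $i$ lies between $(1-2\zeta)\zeta c_i^2$ and $(1+\zeta)\zeta c_i^2$. Since $(1+\zeta)(1-4\zeta)<1-2\zeta$, among the indices outside $K$ only the smallest can be active. Thus Lemma 2 applies with $m=1$ and $M=N+1$.

If $|v_i|\le\gamma$ for some $i$, comparing $F$ with the envelope of piece $i$ gives

$$F(x)\ge\zeta c_i(c_i-\gamma)-\tfrac12\zeta^2c_i^2\ge\tfrac12\zeta c_M^2\ge\tfrac12e^{-8\zeta M}\Delta.$$

Success therefore requires $N+1\ge(\ell-\log2)/(8\zeta)$. Under (6) we have $\ell\ge120$, and so $N\ge\ell/(16\sqrt\kappa)$.

#### 6.3.3 The second bound

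The coordinate $u$ will act as a clock. At step $k$, the trajectory moves in $H$ new directions of decreasing amplitudes. Each of them is protected by a convex gate, which opens only if all the larger moves of all the earlier steps have been made.

**Step 1: the function.** Set

$$T=\lfloor\tau/30\rfloor,\qquad H=\Big\lfloor\frac\ell{30\log\tau}\Big\rfloor,\qquad I=\{1,\dots,T\}\times\{1,\dots,H\},\qquad M=TH.$$

By (6), $T\ge2$ and $H\ge1$. Define

$$\lambda=3\kappa,\quad u_k=(1+\lambda)^{-k},\quad\eta=\frac{\lambda^3u_T^2}{25},\quad a_j=\frac\eta{(100M)^j},\quad\gamma=\frac{a_H}{10M}.$$

For $i=(k,j)$, let $t_i=v_i/a_j$ and $\Gamma_i=\{(k',j')\in I:k'<k,\ j'<j\}$. The gate of $i$ is

$$\psi_i(v)=a_j^2\max\Big\{10\sum_{i'\in\Gamma_i}\max(t_{i'},\tfrac12)+(-1-t_i)_+,\ \ 10\sum_{i'\in\Gamma_i}t_{i'}+2-t_i\Big\}.$$

We call its first branch *closed* and its second branch *open*. The open branch minus the closed one equals

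$$\min(2-t_i,3)-10\sum_{i'\in\Gamma_i}(\tfrac12-t_{i'})_+. \tag{20}$$

Fix a bijection $\iota:I\to\{1,\dots,M\}$. Let $\Phi$ be the maximum of the convex functions

$$\begin{aligned}
B(u,v)&=\tfrac\lambda2u^2+(\|v\|-\eta)_+,\\
W_k(u,v)&=\lambda u_ku-\tfrac\lambda2u_k^2+\eta+\textstyle\sum_{j=1}^H\psi_{(k,j)}(v),&&1\le k\le T,\\
\chi_i(v)&=\gamma\,(4\gamma\,\iota(i)-v_i),&&i\in I.
\end{aligned}$$

Expanding the inner maxima writes each $W_k$ as a maximum of affine pieces. So $\Phi$ has the form of Section 6.3.1, with base $B$.

Each $\psi_{(k,j)}$ is nonnegative, $2a_j$-Lipschitz, and at most $5Ma_j^2$ at the origin. Hence $0\le\sum_j\psi_{(k,j)}(v)\le\eta+\frac12\|v\|$, and

$$W_k-B\le3\eta-\tfrac12\|v\|-\tfrac\lambda2(u-u_k)^2. \tag{21}$$

Thus $W_k\ge B$ forces $\|v\|\le6\eta$ and $|u-u_k|<\lambda u_T/2$. The points $u_1,\dots,u_T$ are at least $\lambda u_T$ apart. So at most one $W_k$ is active at any point.

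**Step 2: the trajectory.** Let $Y_0=0$. For $1\le k\le T$, let $Y_{k-1}-Y_k$ be the gradient of the sum over $j$ of the open branches of $\psi_{(k,j)}$, including the factors $a_j^2$. For $k>T$, let $Y_k=Y_T$. We claim that the iterates started from $X_0=(1,0)$ are $X_k=(u_k,Y_k)$.

Passing from $Y_{k-1}$ to $Y_k$ raises each $t_{(k,j)}$ from $0$ to $1$. It lowers each $t_{(k',j)}$ with $k'<k$ by at most $20/(100M)^2$. So at $Y_k$ we have $t_{(k',j)}\in[3/4,1]$ for $k'\le k$, and $t_{(k',j)}=0$ for $k'>k$. In particular $\|Y_k\|<\eta$.

Let $1\le k\le T$. At $(u_k,Y_k)$ we have $W_k\ge B+\eta$ and $\chi_i\le4M\gamma^2<\eta$, while the other $W_{k'}$ are below $B$. For the gates of $W_k$, the quantity (20) equals $1$. So $\Phi$ is affine near this point, with gradient

$$(\lambda u_k,\ Y_{k-1}-Y_k)=(u_{k-1},Y_{k-1})-(u_k,Y_k).$$

Now let $0\le u\le u_{T+1}$, so that $u_T-u\ge\lambda u_T/2$. At $(u,Y_T)$, every $W_k$ is below $B$ and every $\chi_i$ is negative. So $\Phi=\frac\lambda2u^2$ near this point. This proves the claim for all $k$. Since $\Phi\ge0$, it also shows that $F^*=0$.

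By (21), $\Phi(X_k)\le\lambda u_k^2$ for all $k\ge0$. Also $\|\nabla F(X_{k-1})\|\ge\lambda u_k$. Then (18) gives

$$F(X_{k-1})\le\Big(\frac1\lambda+\frac12\Big)\|\nabla F(X_{k-1})\|^2\le\frac1{2\kappa}\|\nabla F(X_{k-1})\|^2.$$

Thus $\mathcal{PL}_\kappa$ holds. Moreover $\Delta\le\Phi(X_0)\le1$.

**Step 3: one round involves at most $2P+H$ new indices.** Take $\bar R=3$. The function $\Phi$ is 1-Lipschitz in $v$. So if $\|v\|>3$, then $\|\hat v\|>2$, only $B$ is active at $\hat x$, and $F(x)\ge1$.

Let $x$ be any other $K$-blind point. If no $W_k$ is active at $\hat x$, set $O(x)=\emptyset$. Otherwise let $W_k$ be the active one, and set

$$O(x)=\{(k,j)\notin K:\ \Gamma_{(k,j)}\subset K\}.$$

We check that the active pieces of $W_k$ involve no index outside $K\cup O(x)$. Let $i=(k',j')\notin K$.

- Suppose $k'<k$. The coefficients of $v_i$ in the pieces of $W_k$ are nonnegative. So (19) gives $\hat v_i\le2\gamma$, and hence $\hat t_i\le1/10$. By (20), every gate $(k,j)$ with $i\in\Gamma_{(k,j)}$ is strictly closed. In its closed branch, $\max(t_i,\frac12)$ is locally constant. So $i$ is not involved.
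- Suppose $k'=k$. The coefficients of $v_i$ in the active pieces are nonpositive. So $\hat v_i\ge-\gamma$, and hence $\hat t_i>-1$. Thus $i$ can be involved only through its own open branch. By the previous case, this requires $\Gamma_i\subset K$.
- Suppose $k'>k$. Then $v_i$ does not appear in $W_k$.

For $i\notin K\cup O(x)$, (19) now gives $-\gamma\le\hat v_i\le2\gamma$. The thresholds $4\gamma\,\iota(i)$ are at least $4\gamma$ apart, so at most one such $\chi_i$ is active.

It remains to count the elements of the sets $O(x)$. For each $j$, let $k_j$ be the smallest $k$ such that $(k,j')\notin K$ for some $j'<j$, if there is one. The set $Z$ of these pairs $(k_j,j)$ depends only on $K$, and it has at most $H$ elements.

Suppose that $(k,j')$ and $(k,j)$ both lie in $O(x)$, with $j'<j$. Then $(k,j')\notin K$ and $\Gamma_{(k,j)}\subset K$, which means that $k=k_j$. So $O(x)$ has at most one element outside $Z$.

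Each query therefore involves at most two indices outside $K\cup Z$. Lemma 2 applies with $m=2P+H$.

**Step 4: conclusion.** If $|v_i|\le\gamma$ for some $i$, then $F(x)\ge\chi_i(v)-\gamma^2/2\ge2\gamma^2$. Using $100M\le\tau^2$ and (6), we get

$$\log\frac1\gamma\le3\log\frac1\kappa+6\kappa T+(H+1)\log(100M)\le\frac{3+6+4}{30}\,\ell<\frac\ell2.$$

So $2\gamma^2>\varepsilon\ge\varepsilon\Delta$, and no point that is $K$-blind for some $K\ne I$ is an acceptable output. By Lemma 2, a successful method has

$$N\ge\frac{TH}{2P+H}\ge\frac T3\min\Big\{1,\frac HP\Big\}\ge\frac\tau{180}\min\Big\{1,\frac\ell{60P\log\tau}\Big\}.\qquad\square$$
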